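# Black-box transfer of low-rank approximations from a symmetric matrix to its functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some algorithm has found a $k$-dimensional subspace that is good for low-rank approximation of a symmetric matrix $A$. We ask how well, and at what further cost, it can be turned into a good subspace for a matrix function $f(A)$. The usual spectral-norm guarantees say that $h(A)$ is negative semidefinite on the complement of the subspace, for some function $h$ that is negative at infinitely many points. For any such $h$, any $f$ and any $r<k$, we determine exactly the best worst-case spectral-norm projection error attainable with $r$ further block products, when the block width is bounded and the dimension is not. It is the least $\tau$ such that $f^2-\tau^2\le qh$ for a nonnegative polynomial $q$ of degree at most $2r$. Polynomial filtering attains this value, and no adaptive randomized algorithm improves on it.

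For nonnegative increasing $f$ such that $f$ and $f'$ grow at most at a given exponential rate, one explicit filter transfers every singular value of the error without loss, down to a chosen floor. This gives deterministic Frobenius-norm bounds, for any starting block, for Krylov-aware low-rank approximation and, if $f$ is also convex, for the truncated Lanczos approximation.

**Key words.** Low-rank approximation, Matrix functions, Krylov subspace methods, Query complexity

**MSC Classes.** 65F55, 65F60, 68Q17

## 1 Introduction

Low-rank approximations of a matrix function $f(A)$ are used to estimate partition functions and network centralities, and to compress the solution operators of parabolic equations. When the symmetric matrix $A\in\mathbb R^{n\times n}$ is large, they must be computed from matrix-vector products (matvecs) with $A$.

Low-rank approximation of $A$ itself is well understood. There are classical bounds on Ritz values and angles [19], gap-independent bounds for large and small blocks [5, 13, 14], faster rates in Schatten norms [1], and nearly matching lower bounds [2, 24]. It would be useful to have all of this for $f(A)$ without proving it again.

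For operator monotone $f$ such a transfer is available. Persson and Kressner [17] apply $f$ to a Nyström approximation of $A$, and Persson, Meyer and Musco [18] show that near-optimality is inherited, however that approximation was found. Transfer inequalities of this kind, which take no further matvecs, are also studied in [8, Section 6].

For general $f$, Persson, Chen and Musco [16] analyze the Krylov-aware method of Chen and Hallman [6]; see [10, Section 4.6] for a recent survey. Their analysis works from the starting block, and their convergence rate for the exponential depends on an eigenvalue gap. They name a black-box theory for general functions as the long-term goal. They also ask for a justification of the simpler approximation $Q[\![f(Q^TAQ)]\!]_kQ^T$, where $Q$ is a Krylov basis.

We develop such a theory by allowing additional products with $A$ and determining what they buy. There are three contributions.

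First, we solve the spectral-norm transfer problem for subspaces exactly (Theorem 3.1). The function $f$ is arbitrary and need not be monotone or continuous. Every transfer that holds for all ranks and dimensions, by any algorithm that uses $r$ block products of width independent of $n$, is a consequence of one scalar polynomial inequality.

Second, we treat the functions with $0\le f'\le\beta f$ and $f''\le\beta f'$ on an interval $[a,b]$ containing the spectrum. These include the exponential and the Fermi–Dirac function. Let $B$ be any rank-$k$ approximation of $A$, and let $\nu_i\le\sigma_i(A-B)$ be the eigenvalues of $A$ compressed to $\operatorname{range}(B)^\perp$. For any floor $t_0\in[a,b)$, one filter applied to $\operatorname{range}(B)$ gives a subspace $\mathcal Z$ with
$$\sigma_i\big((I-P_{\mathcal Z})f(A)\big)\le f(\max\{\nu_i,t_0\}),\qquad i=1,\dots,n-k$$
(Theorem 4.2). The degree of the filter depends only on $\beta,a,b,t_0$. For the exponential, with the floor away from both ends of the interval, its cost is optimal up to a constant even when matvecs are counted one at a time (Sections 4.3 and 4.4).

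Third, a Krylov method applies this filter implicitly. For the same functions, convergence results for $A$ therefore give Frobenius-norm bounds for the Krylov-aware method after a fixed additive delay. If $f$ is also convex, they give bounds for $Q[\![f(Q^TAQ)]\!]_kQ^T$ with no polynomial approximation term (Theorem 4.4).

Several of our tools are classical. Inertia arguments for compressions go back to the theory of intermediate eigenvalue problems [23], and Lemma 2.2 is a standard fact closely related to [22]. For a constant filter, Lemma 2.1 gives the known eigenvalue form of Jensen's inequality [4]. Worst-case matrices are built from dual measures in [11, 15]. Our reduction of general algorithms to Krylov methods adapts that of Chewi et al. [7], which is also used in [2, 9], and determinants are used for rank-$k$ lower bounds in [21]. Our filter is a Chebyshev polynomial of the fourth kind, as in multigrid smoothing [12].

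**Remark.** We assume exact arithmetic. Theorems 3.1 and 4.2 measure the quality of a subspace. The cost of forming an approximation from it is included in Sections 4.2 and 4.4. In all lower bounds, $n$ is large compared with the number of matvecs.

### 1.1 Notation

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$. We write $\sigma_i$ for the $i$th largest singular value, $[\![\cdot]\!]_k$ for a best rank-$k$ approximation, and $P_{\mathcal Y}$ for the orthogonal projector onto $\mathcal Y$. The real polynomials of degree at most $r$ are $\mathbb P_r$, and
$$\mathcal K_s(A,\mathcal Y)=\mathcal Y+A\mathcal Y+\dots+A^{s-1}\mathcal Y.$$
A matrix in place of $\mathcal Y$ stands for its range. The set $\Sigma_r$ consists of the polynomials in $\mathbb P_{2r}$ that are nonnegative on $\mathbb R$. Each of them equals $p_1^2+p_2^2$ for some $p_1,p_2\in\mathbb P_r$.

For symmetric $M$, "$M\preceq0$ on $\mathcal S$" means that $x^TMx\le0$ for all $x\in\mathcal S$. We write $n_+(M,\mathcal S)$ for the largest dimension of a subspace of $\mathcal S$ on which $M$ is positive definite. This is the number of positive eigenvalues of the compression of $M$ to $\mathcal S$.

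If $\dim\mathcal Y=k<n$, then $\nu_1(\mathcal Y)\ge\dots\ge\nu_{n-k}(\mathcal Y)$ are the eigenvalues of the compression of $A$ to $\mathcal Y^\perp$. For every $B$ with range in $\mathcal Y$,
$$\lambda_{k+i}\le\nu_i(\mathcal Y)\le\sigma_i(A-B).\tag{1}$$
The first inequality is interlacing. The second holds because $A$ and $A-B$ have the same compression to $\mathcal Y^\perp$. Finally, the numbers $\sigma_i((I-P_{\mathcal Y})f(A))^2$, $i\le n-k$, are the eigenvalues of the compression of $f(A)^2$ to $\mathcal Y^\perp$.

## 2 Filtering a certified subspace

We begin by putting the known guarantees in a common form. We then show how this form behaves under a polynomial filter.

### 2.1 Guarantees as inequalities on the complement

Fix a set $E\subseteq\mathbb R$ and a function $h:E\to\mathbb R$. We call the pair $(A,\mathcal Y)$ *$h$-certified* if the spectrum of $A$ lies in $E$ and
$$h(A)\preceq0\quad\text{on }\mathcal Y^\perp.$$
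Each guarantee below is equivalent to this condition for the function shown.

| Guarantee | $h(x)$ |
|---|---|
| $\Vert (I-P_{\mathcal Y})A\Vert_2\le t$ | $x^2-t^2$ |
| $\nu_1(\mathcal Y)\le t$ | $x-t$ |
| $A\succ0$, and the Nyström approximation with test space $\mathcal Y$ has spectral error at most $t$ | $1/t-1/x$ |
| Every unit vector in the spectral subspace for a set $S$ is within $\eta$ of $\mathcal Y$ | $\mathbf 1_S(x)-\eta^2$ |

The third row uses that the Nyström error equals $W(W^TA^{-1}W)^{-1}W^T$, where $W$ is an orthonormal basis of $\mathcal Y^\perp$.

### 2.2 Structural bounds

**Lemma 2.1.** *Let $p$ be a real polynomial, and suppose that $\psi\le p^2\chi$ on the spectrum of $A$. For all subspaces $\mathcal S$ and $\mathcal Y$,*
$$n_+(\psi(A),\mathcal S)\le n_+(\chi(A),p(A)\mathcal S),\tag{2}$$
$$n_+\big(\psi(A),(p(A)\mathcal Y)^\perp\big)\le n_+(\chi(A),\mathcal Y^\perp).\tag{3}$$

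*Proof.* If $x^T\psi(A)x>0$, then $y=p(A)x$ satisfies $y^T\chi(A)y>0$, and in particular $y\ne0$. So $p(A)$ maps a subspace on which $\psi(A)$ is positive definite injectively to one on which $\chi(A)$ is positive definite. This proves (2). For (3), take $\mathcal S=(p(A)\mathcal Y)^\perp$ and note that $p(A)\mathcal S\subseteq\mathcal Y^\perp$ by symmetry of $A$. ∎

The next lemma allows a large subspace to be truncated at no cost in the spectral norm.

**Lemma 2.2.** *Suppose that the symmetric matrix $M$ has $m$ positive eigenvalues and that $M\preceq0$ on $\mathcal Q^\perp$. Then $M\preceq0$ on $\mathcal Z^\perp$ for some $m$-dimensional $\mathcal Z\subseteq\mathcal Q$.*

*Proof.* Choose coordinates $(u,v,z)$, with $u\in\mathbb R^m$, in which the quadratic form of $M$ is $\|u\|^2-\|v\|^2$. On $\mathcal Q^\perp$ we have $\|u\|\le\|v\|$. Hence $u=Cv$ there, for a linear contraction $C$ defined on the vectors $v$ that occur. Extend $C$ by zero on their orthogonal complement. The space $\{u=Cv\}$ has codimension $m$ and contains $\mathcal Q^\perp$, and $M\preceq0$ on it. Let $\mathcal Z$ be its orthogonal complement. ∎

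## 3 The optimal transfer for a general function

A *transfer algorithm* receives an orthonormal basis of $\mathcal Y$, multiplies $A$ by blocks of vectors, and returns a subspace $\mathcal Z$. It may be adaptive and randomized, and it may know $f$, $h$ and $E$. Its *error* is $\|(I-P_{\mathcal Z})f(A)\|_2$. We will show that the best possible error is
$$\tau_r(f,h)=\inf\big\{\tau\ge0:\ f^2-\tau^2\le qh\ \text{ on }E\ \text{ for some }q\in\Sigma_r\big\},\tag{4}$$
where $\inf\emptyset=\infty$.

### 3.1 The exact worst-case error

**Theorem 3.1.** *Let $f,h:E\to\mathbb R$, where $h$ is negative at infinitely many points. Let $r\ge0$ and $\tau_r=\tau_r(f,h)$.*

*(i) If $\tau_r<\infty$, then the infimum (4) is attained by some $q=p_1^2+p_2^2$ with $p_1,p_2\in\mathbb P_r$. For every $h$-certified pair with $\dim\mathcal Y=k$, the space*
$$\mathcal Q=p_1(A)\mathcal Y+p_2(A)\mathcal Y\subseteq\mathcal K_{r+1}(A,\mathcal Y)$$
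*has error at most $\tau_r$. So does a subspace of $\mathcal Q$ of dimension at most $k$.*

*(ii) Let $k\ge r+1$, $w\ge1$, $0\le\tau<\tau_r$ and $\delta>0$. Consider any transfer algorithm that takes $r$ block products of at most $w$ columns and returns a subspace of dimension at most $w$. There is an $h$-certified pair with $\dim\mathcal Y=k$ on which its error exceeds $\tau$ with probability at least $1-\delta$.*

The space $\mathcal Q$ costs $r$ block products of $k$ columns. Thus $\tau_r$ is the minimax error for every $k>r$ and every fixed $w\ge2k$. Neither wider blocks nor a larger output can lower it. If $q$ is a perfect square, then $\mathcal Q$ can itself be taken of dimension at most $k$. Otherwise the last assertion of (i) is an existence statement.

For (ii) we need to know that queries unrelated to $\mathcal Y$ do not help. Call $\mathcal V$ *reachable* from $(A_0,\mathcal Y_0)$ if it is the last member of a chain
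$$\mathcal V_0=\mathcal Y_0,\qquad\mathcal V_j=\mathcal V_{j-1}+A_0\mathcal S_j,\qquad\mathcal S_j\subseteq\mathcal V_{j-1},$$
with one step for each product that the algorithm may take and $\dim\mathcal S_j$ at most the width of that product. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Consider a transfer algorithm that uses at most $N$ matvecs in total and returns a subspace of dimension at most $w$. Suppose that $\|(I-P_{\mathcal V})f(A_0)\|_2\ge\tau'$ for every $\mathcal V$ reachable from $(A_0,\mathcal Y_0)$. Let $J$ be a diagonal matrix with $N+1$ distinct entries in the domain of $f$. For all $\tau<\tau'$ and $\delta>0$ there are $M\in\mathbb N$ and an orthogonal $U$ such that, on the input*
$$A=U\big(A_0\oplus(J\otimes I_M)\big)U^T,\qquad\mathcal Y=U(\mathcal Y_0\oplus0),$$
*the error exceeds $\tau$ with probability at least $1-\delta$.*

*Proof of Theorem 3.1.* Fix a set $F_0\subset E$ of $2r+1$ points at which $h<0$. If $q\in\Sigma_r$ and $u\le qh$ on $F_0$, then
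$$0\le q\le|u|/|h|\quad\text{on }F_0.\tag{5}$$
These values determine $q$, so (5) confines $q$ to a bounded set.

(i) The set $\Sigma_r$ is closed, so (5) shows that the infimum is attained. If $x\perp\mathcal Q$, then $p_1(A)x$ and $p_2(A)x$ lie in $\mathcal Y^\perp$. Hence
$$x^T\big(f(A)^2-\tau_r^2I\big)x\le\sum_{j=1}^2(p_j(A)x)^Th(A)(p_j(A)x)\le0,$$
which is the bound for $\mathcal Q$.

At an eigenvalue with $f^2>\tau_r^2$ we have $qh>0$, and so $h>0$. There are at most $k$ such eigenvalues, because $h(A)\preceq0$ on a space of codimension $k$. Lemma 2.2 with $M=f(A)^2-\tau_r^2I$ gives the subspace of dimension at most $k$.

(ii) Pick $\tau'\in(\tau,\tau_r)$. No $q\in\Sigma_r$ satisfies $f^2-\tau'^2\le qh$ on all of $E$. Each point imposes a closed condition on $q$, and the conditions on $F_0$ define a compact set. Hence there is a finite set $F$, with $F_0\subseteq F\subseteq E$, on which no $q\in\Sigma_r$ satisfies the inequality.

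The convex cone
$$\mathcal C=\{u\in\mathbb R^F:\ u\le qh\text{ on }F\text{ for some }q\in\Sigma_r\}$$
is closed by (5), and it does not contain $f^2-\tau'^2$. It contains every nonpositive vector, so a separating functional is a nonnegative measure $\mu$ on $F$. This measure satisfies
$$\int(f^2-\tau'^2)\,d\mu>0,\qquad\int qh\,d\mu\le0\quad\text{for all }q\in\Sigma_r.\tag{6}$$
These conditions involve only the $2r+2$ integrals of $f^2-\tau'^2$ and of $x^jh$, $0\le j\le2r$. By Carathéodory's theorem for cones and a rescaling, we may take $\mu$ to be a probability measure with $d\le2r+2$ atoms.

Let $A_0$ be the diagonal matrix of the atoms, and let $x$ be the unit vector of square roots of their masses. Set
$$\mathcal Y_0=\mathcal K_{r+1}(A_0,x)^\perp.$$
Taking $q=p^2$ in (6) shows that $(A_0,\mathcal Y_0)$ is $h$-certified. Its dimension is $\dim\mathcal Y_0=d-\min\{d,r+1\}\le r+1$. Raise this to $k$ by appending eigenvectors to $A_0$, with eigenvalues in $E$, and including them in $\mathcal Y_0$.

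For $y\in\mathcal Y_0$ and $j\le r$ we have $x^TA_0^jy=(A_0^jx)^Ty=0$. So $x$ is orthogonal to $\mathcal K_{r+1}(A_0,\mathcal Y_0)$, which contains every reachable space. By (6), $\|f(A_0)x\|>\tau'$. Hence every reachable space has error greater than $\tau'$.

Apply Lemma 3.2 with $N=rw$, choosing the entries of $J$ among the points where $h<0$. The resulting pair is $h$-certified. ∎

### 3.2 Examples

*Powers and concave functions.* Let $E=[0,\infty)$ and $h=x^2-t^2$ with $t>0$. Let $f(x)=G(x^{r+1})$, where $G\ge0$ is concave and nondecreasing. The function $G(\sqrt v)^2$ is concave and nondecreasing for $v>0$, being an infimum of functions $(c_0+c_1\sqrt v)^2$ with $c_0,c_1\ge0$. So, for some $c\ge0$,
$$f(x)^2-f(t)^2\le c\,(x^{2r+2}-t^{2r+2})\le c\,(r+1)\,x^{2r}(x^2-t^2).$$
Thus $\tau_r\le f(t)$, and the subspace $A^r\mathcal Y$ achieves this bound. Nonnegative operator monotone functions fall under the case $r=0$. For $f=x^{r+1}$ with $r\ge1$, comparing degrees gives $\tau_{r-1}=\infty$, so with one product fewer no guarantee is possible.

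*Spectral projectors.* Let $a<t<b$, and define $\rho>1$ by
$$\frac{\rho+\rho^{-1}}2=\frac{2b-a-t}{t-a},\qquad\text{so that}\qquad\log\rho=2\operatorname{arcsinh}\sqrt{\frac{b-t}{t-a}}.\tag{7}$$
For $E=[a,\infty)$, $h=x-t$ and $f=\mathbf 1_{[b,\infty)}$ we have
$$\tau_r=1/\cosh\big((r+\tfrac12)\log\rho\big).\tag{8}$$
Indeed, the inequality in (4) says that $1+2q(x)(x-t)/\tau^2$ is bounded by $1$ in modulus on $[a,t]$ and is at least $2/\tau^2-1$ on $[b,\infty)$. The extremal polynomial is the Chebyshev polynomial $T_{2r+1}$ transplanted to $[a,t]$. It has the required form because $(T_{2r+1}(\xi)-1)/(\xi-1)$ is a perfect square.

For smooth functions, only the set where $|f|>\tau$ matters, up to a fixed number of products.

**Corollary 3.3.** *Let $E=[a,b]$, $f,h\in C^2[a,b]$ and $\tau>0$. Suppose that $f^2-\tau^2$ and $h$ have the same sign at every point and have only simple zeros. Then $f^2-\tau^2\le p^2h$ on $E$ for some polynomial $p$. Consequently, $p(A)\mathcal Y$ has error at most $\tau$ for every $h$-certified pair.*

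*Proof.* The quotient $g=(f^2-\tau^2)/h$ extends to a positive $C^1$ function. Let $h_0$ be a polynomial with the same simple zeros and signs as $h$, and let the polynomial $p_0$ interpolate $\sqrt g$ at these zeros. Then $u=(\sqrt g-p_0)/h_0$ is continuous. Choose a polynomial $v\ge u$ so close to $u$ that
$$p=p_0+h_0v=\sqrt g+h_0(v-u)$$
is positive on $E$. Then $(p^2-g)h\ge0$, which is the first claim. The second follows from (3). ∎

In particular, take $h=(C+h_0)^2-C^2$ with $C>\max_E|h_0|$. Finding a subspace with error $\tau$ for $f(A)$ then reduces to finding one with error $C$ for $CI+h_0(A)$, and conversely. The degree of $h_0$ need only be the number of points at which $|f|=\tau$.

## 4 Lossless transfer for increasing functions

We now transfer all singular values of the error at once. In this section the spectrum of $A$ lies in $[a,b]$. For $\beta>0$ define
$$\mathcal F_\beta=\{f\in C^2[a,b]:\ 0\le f'\le\beta f,\ \ f''\le\beta f'\}.$$
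This convex cone contains $e^{\gamma x}$ for $0\le\gamma\le\beta$, the Fermi–Dirac function $1/(1+e^{-\beta(x-\mu)})$, and $\log(1+e^{\beta(x-\mu)})$.

### 4.1 One filter for all singular values

Choose a floor $t_0\in[a,b)$ and set
$$r=\left\lceil\beta\sqrt{(b-a)(b-t_0)}+\frac12\sqrt{\frac{b-a}{b-t_0}}\right\rceil,\qquad\vartheta_0=\frac{\pi}{4r+2},\tag{9}$$
$$p(x)=\prod_{j=1}^r(x-x_j),\qquad x_j=a+(t_0-a)\frac{\cos^2(2j\vartheta_0)}{\cos^2\vartheta_0}.\tag{10}$$

> **Algorithm 1** Transfer by filtering
>
> **input:** Symmetric $A$ with spectrum in $[a,b]$. Basis $Y\in\mathbb R^{n\times k}$ of $\mathcal Y$. Parameters $\beta$ and $t_0$.
>
> **output:** A $k$-dimensional subspace $\mathcal Z$ with $p(A)\mathcal Y\subseteq\mathcal Z\subseteq\mathcal K_{r+1}(A,\mathcal Y)$.
>
> 1. Set $Z=Y$.
> 2. For $j=1,\dots,r$, replace $Z$ by $(A-x_jI)Z$.
> 3. Return $\operatorname{range}(Z)$, completed with vectors from $\mathcal Y$ if its dimension is below $k$.

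The properties of the filter that we need are proved in Appendix B.

**Lemma 4.1.** *For every $f\in\mathcal F_\beta$ and $t\in(t_0,b]$ there are $c,c'\ge0$ such that, for all $x\in[a,b]$,*
$$f(x)^2-f(t)^2\le c\,p(x)^2(x-t),\tag{11}$$
$$f(x)^2-f(t)^2\le c'\,p(x)^2\big(f(x)-f(t)\big).\tag{12}$$

**Theorem 4.2.** *Let $\mathcal Y$ be any $k$-dimensional subspace, let $\nu_i=\nu_i(\mathcal Y)$, and let $\mathcal Z$ be the output of Algorithm 1. For every $f\in\mathcal F_\beta$,*
$$\sigma_i\big((I-P_{\mathcal Z})f(A)\big)\le f(\max\{\nu_i,t_0\}),\qquad i=1,\dots,n-k.\tag{13}$$
*Moreover, with $\zeta=f(t_0)^2-f(a)^2$,*
$$\|(I-P_{\mathcal Z})f(A)\|_F^2\le\sum_{i=1}^{n-k}f(\nu_i)^2+k\zeta.\tag{14}$$

If $\mathcal Y$ were an invariant subspace, its error for $f(A)$ would have exactly the singular values $f(\nu_i)$. The theorem says that, above the floor, every filtered subspace does as well. This is the sense in which the transfer is lossless. Choosing $t_0=a$ removes the floor, at degree $\lceil\beta(b-a)+\frac12\rceil$.

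*Proof.* Write $e_i$ for the left side of (13), and let $t\in(t_0,b]$ with $t\ge\nu_i$. By (11) and (3),
$$n_+\big(f(A)^2-f(t)^2I,\mathcal Z^\perp\big)\le n_+(A-tI,\mathcal Y^\perp)\le i-1.$$
So $e_i\le f(t)$, and (13) follows by continuity.

For (14), compare $\#\{i:e_i^2>\gamma\}$ with $\#\{i:f(\nu_i)^2>\gamma\}$ in three ranges of $\gamma$.

- If $\gamma\ge f(t_0)^2$, the first count is at most the second by (13).
- If $\gamma<f(a)^2$, the same holds because the second count is $n-k$.
- In between, interlacing gives $e_i\le f(\lambda_i)$, while $\nu_i\ge\lambda_{k+i}$. So the first count exceeds the second by at most $k$.

Integrating over $\gamma\ge0$ gives (14). ∎

For convex functions the converse transfer is free, so the two subspace problems have almost the same cost.

**Corollary 4.3.** *Let $f\in\mathcal F_\beta$ be convex with $f'>0$. Fix any class of matrices with spectrum in $[a,b]$, a success probability, and targets $t_1,\dots,t_{n-k}\in[t_0,b]$, which may depend on $A$. Let $N_A$ be the least number of matvecs with which an algorithm can find a $k$-dimensional $\mathcal Y$ with $\nu_i(\mathcal Y)\le t_i$ for all $i$. Let $N_f$ be the least number for finding a $k$-dimensional $\mathcal Z$ with $\sigma_i((I-P_{\mathcal Z})f(A))\le f(t_i)$ for all $i$. Then, with $r$ as in (9),*
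$$N_A\le N_f\le N_A+kr.$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, note that $f^2$ is convex with positive derivative. Hence $c\,(x-t_i)\le f(x)^2-f(t_i)^2$ for some $c>0$. By (3) with $p=1$, any solution of the second problem solves the first. ∎

### 4.2 Error bounds for Krylov-aware and truncated Lanczos approximations

Let $\Omega\in\mathbb R^{n\times\ell}$ be any starting block. If $\mathcal Y\subseteq\mathcal K_s(A,\Omega)$, then $\mathcal K_{r+1}(A,\mathcal Y)\subseteq\mathcal K_{s+r}(A,\Omega)$. This is the observation behind Krylov-aware methods [6]. It means that the filter costs only $\ell r$ matvecs, even when $\ell\ll k$.

Let $Q$ be an orthonormal basis of $\mathcal K_d(A,\Omega)$. The Krylov-aware approximation [16, Algorithm 4] is
$$\mathsf{ALG}_k(d,m;f)=Q[\![X]\!]_kQ^T,$$
where $X$ is the leading block of $f(T_{d+m})$ corresponding to $Q$, and $T_{d+m}$ is the block-Lanczos matrix after $d+m$ steps. By [16, Lemma 2.3 and Theorem 3.1],
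$$\|f(A)-\mathsf{ALG}_k(d,m;f)\|_F\le\big\|f(A)-Q[\![Q^Tf(A)Q]\!]_kQ^T\big\|_F+4\sqrt{\ell d}\,\epsilon_{2m+1}(f),\tag{15}$$
where $\epsilon_j(f)$ is the error of best uniform approximation to $f$ from $\mathbb P_j$ on $[a,b]$.

For nonnegative nondecreasing $f$, the truncated Lanczos approximation is
$$Q[\![f(Q^TAQ)]\!]_kQ^T=\sum_{i=1}^kf(\theta_i)z_iz_i^T,$$
where $(\theta_i,z_i)$ are the $k$ leading Ritz pairs of $A$ on $\operatorname{range}(Q)$.

**Theorem 4.4.** *Let $f\in\mathcal F_\beta$, and let $r$ and $\zeta$ be as in (9) and Theorem 4.2. Let $\mathcal Y$ be any $k$-dimensional subspace of $\mathcal K_s(A,\Omega)$, and put*
$$R^2=\sum_{i=1}^{n-k}f(\nu_i(\mathcal Y))^2+2k\zeta.$$
*Let $d\ge s+2r$, and let $Q$ be an orthonormal basis of $\mathcal K_d(A,\Omega)$. Then*

*(i) $\ \|f(A)-\mathsf{ALG}_k(d,m;f)\|_F\le R+4\sqrt{\ell d}\,\epsilon_{2m+1}(f)$;*

*(ii) if $f$ is also convex, $\ \|f(A)-Q[\![f(Q^TAQ)]\!]_kQ^T\|_F\le R$.*

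Neither method uses $\mathcal Y$, $t_0$ or $p$, so the bounds hold for the best admissible choices. Part (ii) answers the closing question of [16], in the Frobenius norm, for the convex members of $\mathcal F_\beta$.

*Proof.* Let $Z$ be an orthonormal basis of the space $\mathcal Z$ from Algorithm 1, and put $s_i=\sigma_i(f(A)Z)$ for $i\le k$. The range of $Q$ contains both $\mathcal Z$ and $p(A)\mathcal Z$. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $Q^Tf(A)Q$.

Suppose that $t\in(t_0,b]$ and $f(t)<s_i$. Then $n_+(f(A)^2-f(t)^2I,\mathcal Z)\ge i$. By (2), inequality (11) gives $\theta_i>t$, and inequality (12) gives $\xi_i>f(t)$.

If $s_i>f(t_0)$, we can let $f(t)$ increase to $s_i$ and obtain $\min\{f(\theta_i),\xi_i\}\ge s_i$. If $s_i\le f(t_0)$, then $\min\{f(\theta_i),\xi_i\}^2\ge f(a)^2\ge s_i^2-\zeta$. Summing over $i$ and using (14),
$$\|f(A)\|_F^2-\sum_{i=1}^k\min\{f(\theta_i),\xi_i\}^2\le\|(I-P_{\mathcal Z})f(A)\|_F^2+k\zeta\le R^2.\tag{16}$$

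The square of the first term on the right of (15) is $\|f(A)\|_F^2-\sum_{i\le k}\xi_i^2$. So (16) proves (i).

For convex $f$, Jensen's inequality gives $z_i^Tf(A)z_i\ge f(\theta_i)\ge0$. The squared error in (ii) is therefore
$$\|f(A)\|_F^2-2\sum_{i=1}^kf(\theta_i)\,z_i^Tf(A)z_i+\sum_{i=1}^kf(\theta_i)^2\le\|f(A)\|_F^2-\sum_{i=1}^kf(\theta_i)^2,$$
and (16) applies again. ∎

Bounds for low-rank approximation of $A$ enter $R$ through (1). Bounds on Ritz values enter through the total Ritz value error
$$\Delta(\mathcal Y)=\sum_{i=1}^k\lambda_i-\operatorname{tr}(P_{\mathcal Y}A)=\sum_{i=1}^{n-k}(\nu_i-\lambda_{k+i}).$$
The terms of the last sum are nonnegative, and $f(\nu_i)\le e^{\beta(\nu_i-\lambda_{k+i})}f(\lambda_{k+i})$. Since $e^x-1$ is superadditive on $[0,\infty)$,
$$R^2\le\|f(A)-[\![f(A)]\!]_k\|_F^2+\big(e^{2\beta\Delta(\mathcal Y)}-1\big)f(\lambda_{k+1})^2+2k\zeta.\tag{17}$$
Errors in the leading Ritz values are thus weighted by $f(\lambda_{k+1})^2$, however large $f(\lambda_1)$ is.

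### 4.3 A lower bound for individual matvecs

Theorem 3.1 counts block products. One might hope to avoid the factor $k$ in the cost $kr$ by choosing matvecs one at a time. The next result, proved in Appendix C, limits what this can achieve.

**Theorem 4.5.** *Let $a<t<b$, let $\rho$ be as in (7), and let $k,w\ge1$, $N\ge0$ and $\delta>0$. Consider any transfer algorithm that uses at most $N$ matvecs and returns a subspace $\mathcal Z$ of dimension at most $w$. There is an input with spectrum in $[a,t]\cup\{b\}$, $\dim\mathcal Y=k$ and $\nu_1(\mathcal Y)\le t$ on which, with probability at least $1-\delta$,*
$$\|(I-P_{\mathcal Z})f(A)\|_2\ge\tfrac12\,|f(b)|\,\rho^{-N/k-1/2}\qquad\text{for every }f.$$

For the spectral projector and $N=kr$, formula (8) shows that this bound is sharp within a factor of $4$.

### 4.4 Example bounds for the matrix exponential

Let $[a,b]=[0,1]$ and $f(x)=e^{\beta x}$ with $\beta\ge1$. For $L\ge1$ take $t_0=\max\{0,1-L/\beta\}$. Then $\zeta\le e^{2(\beta-L)}$, and the degree (9) satisfies $r\le\lceil\frac32\sqrt{\beta L}\,\rceil$.

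**Corollary 4.6.** *Let $0\preceq A\preceq I$ and $\beta,L\ge1$, and let $\mathcal Y\subseteq\mathcal K_s(A,\Omega)$ have dimension $k$.*

*(i) If $\Delta(\mathcal Y)\le\varepsilon/\beta$, then the truncated Lanczos approximation $\widehat F$ of depth $s+2\lceil\frac32\sqrt{\beta L}\,\rceil$ satisfies*
$$\|e^{\beta A}-\widehat F\|_F\le e^{\varepsilon}\,\|e^{\beta A}-[\![e^{\beta A}]\!]_k\|_F+\sqrt{2k}\,e^{\beta-L}.$$

*(ii) If $\|(I-P_{\mathcal Y})A\|_2\le\lambda_{k+1}+\varepsilon/\beta$, then from $\mathcal Y$ and $s+O(\sqrt{\beta L}+L)$ block-Lanczos steps one can form $\widehat F$ of rank at most $k$ with*
$$\|e^{\beta A}-\widehat F\|_2\le e^{\varepsilon}\,\|e^{\beta A}-[\![e^{\beta A}]\!]_k\|_2+2e^{\beta-L}.$$

*Proof.* Part (i) is Theorem 4.4(ii) combined with (17). For (ii), there is a polynomial $g$ of degree $O(\sqrt{\beta L}+L)$ with $|e^{\beta x}-g(x)|\le e^{\beta-L}$ on $[0,1]$, by [20, Theorem 4.1]. Take $\widehat F=P_{\mathcal Z}\,g(A)$ and apply (1) and (13). Both $\mathcal Z$ and $g(A)\mathcal Z$ lie in $\mathcal K_{s+r+\deg g}(A,\Omega)$, which gives the cost. ∎

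Existing theorems can now be quoted as they stand. For Gaussian $\Omega$ with $\ell=k$, the hypothesis of (ii) holds with probability $0.99$ for $s=O(\sqrt{\beta/\varepsilon}\log n)$ [14]. For any $1\le\ell\le k$ it holds with $\ell s=\widetilde O(k\sqrt{\beta/\varepsilon})$, where the hidden logarithms involve the gaps and conditioning of the leading eigenvalues [5, Theorem 1.3]. By comparison, the number of steps in [16, Corollary 3.7] is linear in $\beta$ and depends on the gap $\lambda_k-\lambda_{k+1}$.

The cost $kr$ of Algorithm 1 has the right order. Let $3\le L\le\beta/2$, and suppose that an algorithm turns every $\mathcal Y$ with $\nu_1(\mathcal Y)\le t_0$ into a subspace of bounded dimension with error at most $2e^{\beta t_0}$, with constant probability. Apply Theorem 4.5 with $t=t_0$, for which $\log\rho\le2\sqrt{L/(\beta-L)}$. The algorithm must use
$$N\ge k\left(\frac{L-\log4}{2}\sqrt{\frac{\beta-L}{L}}-\frac12\right)=\Omega\big(k\sqrt{\beta L}\big)$$
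matvecs.

## 5 Conclusion

We have shown that spectral-norm transfer of subspaces from $A$ to an arbitrary function $f(A)$ is governed exactly by the scalar problem (4). On the class $\mathcal F_\beta$, a single filter transfers every singular value of the error above a chosen floor. Through this filter, convergence results for $A$ carry over to Krylov methods for $f(A)$ after an additive delay.

Three questions remain open. We do not have an exact analogue of Theorem 3.1 for the Frobenius norm. We have not determined the minimax error when the cost of evaluating $f$ on the subspace is included. Our bound for the truncated Lanczos approximation uses convexity, so it does not cover the Fermi–Dirac function across its transition.

## References

[1] A. Bakshi, K. L. Clarkson, D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[2] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

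[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] J.-C. Bourin. Convexity or concavity inequalities for Hermitian operators. Math. Inequal. Appl., 2004.

[5] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

[6] T. Chen, E. Hallman. Krylov-aware stochastic trace estimation. SIAM J. Matrix Anal. Appl., 2023.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[8] M. J. Colbrook, G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

[9] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[10] E. N. W. Epperly, D. Kressner, Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

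[11] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. Numer. Math., 1979.

[12] J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. Numer. Linear Algebra Appl., 2023.

[13] R. A. Meyer, C. Musco, C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA, 2024.

[14] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.

[15] A. S. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[16] D. Persson, T. Chen, C. Musco. Randomized block-Krylov subspace methods for low-rank approximation of matrix functions. arXiv:2502.01888.

[17] D. Persson, D. Kressner. Randomized low-rank approximation of monotone matrix functions. SIAM J. Matrix Anal. Appl., 2023.

[18] D. Persson, R. A. Meyer, C. Musco. Algorithm-agnostic low-rank approximation of operator monotone matrix functions. SIAM J. Matrix Anal. Appl., 2025.

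[19] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. SIAM J. Numer. Anal., 1980.

[20] S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[21] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[22] K. C. Sou, A. Rantzer. On generalized matrix approximation problem in the spectral norm. Linear Algebra Appl., 2012.

[23] A. Weinstein, W. Stenger. *Methods of Intermediate Problems for Eigenvalues*. Academic Press, 1972.

[24] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

## Appendix A Proof of Lemma 3.2

Write $\widetilde A=A_0\oplus(J\otimes I_M)$. We refer to the two blocks of coordinates as top and bottom. Draw $U$ from the Haar measure. By averaging, it suffices to prove the probability bound for this random input.

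We reveal $U$ only as it is needed. At each moment, $U$ is known on a subspace $\mathcal H$, initially $\mathcal Y_0\oplus0$. Given everything revealed, $U$ is a uniformly random isometry from $\mathcal H^\perp$ onto $(U\mathcal H)^\perp$. By invariance of the Haar measure, this remains true after $U$ or $U^T$ is evaluated at a vector determined by the past.

To answer a block product, we evaluate $U^T$ at all the queries, multiply by $\widetilde A$, and evaluate $U$ at the results. If a query has a component outside $U\mathcal H$, then $U^T$ maps this component to a uniformly random direction in $\mathcal H^\perp$. We generate that direction by projecting onto $\mathcal H^\perp$ the next unused column of a standard Gaussian matrix $G$ with $N+w$ columns, drawn in advance. At the end we evaluate $U^T$ on a basis of the output $\mathcal Z$ in the same way.

We claim that after $j$ products
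$$\mathcal H\subseteq(\mathcal V_j\oplus0)+\mathcal K_{j+1}(\widetilde A,G)$$
for a chain $\mathcal V_0,\dots,\mathcal V_j$ as in the definition of reachability. Suppose that this holds for $j-1$. Then $U^T$ maps each query of the $j$th product to a vector $(v,0)+g$ with $v\in\mathcal V_{j-1}$ and $g\in\mathcal K_j(\widetilde A,G)$. Letting $\mathcal S_j$ be the span of these vectors $v$ proves the claim for $j$. It follows that
$$U^T\mathcal Z\subseteq(\mathcal V\oplus0)+\operatorname{range}(K),\qquad K=\begin{bmatrix}G&\widetilde AG&\cdots&\widetilde A^NG\end{bmatrix},$$
for a reachable $\mathcal V$.

The distribution of the top block $K_{\rm top}$ does not depend on $M$. By the law of large numbers,
$$\frac1MK_{\rm bot}^TK_{\rm bot}\to\big(\operatorname{tr}J^{i+j}\big)_{i,j=0}^N\otimes I.$$
The limit is positive definite because $J$ has $N+1$ distinct entries. Hence $\eta=\|K_{\rm top}\|_2/\sigma_{\min}(K_{\rm bot})$ tends to $0$ in probability as $M\to\infty$. Its distribution does not depend on the algorithm.

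By hypothesis there is a unit vector $x_0\perp\mathcal V$ with $\|f(A_0)x_0\|\ge\tau'$. Put $x=U(x_0,0)$. For a unit vector $z\in\mathcal Z$, write $U^Tz=(v,0)+Kc$ with $v\in\mathcal V$. Then $\|K_{\rm bot}c\|\le1$, so
$$|x^Tz|=|x_0^TK_{\rm top}c|\le\eta.$$
Thus $\|P_{\mathcal Z}x\|\le\eta$, and
$$\|(I-P_{\mathcal Z})f(A)\|_2\ge\|f(A)(I-P_{\mathcal Z})x\|\ge\tau'-\eta\,\|f(A)\|_2.$$
Since $\|f(A)\|_2$ does not depend on $M$, the lemma follows by taking $M$ large. ∎

## Appendix B Proof of Lemma 4.1

Put $q=p^2$. All zeros of $p$ lie in $[a,t_0]$, so
$$\gamma(x)=\frac{q'(x)}{q(x)}=\sum_{j=1}^r\frac2{x-x_j}$$
is decreasing for $x>t_0$.

*Step 1: $\gamma(b)\ge2\beta$.* Define $\kappa(\vartheta)=1/\big(b-t_0+(t_0-a)\sin^2\vartheta\big)$. By (10), $1/(b-x_j)\ge\kappa(j\pi/(2r+1))$. The function $\kappa$ is a multiple of a Poisson kernel in $2\vartheta$. Its Fourier coefficients are nonnegative, and its mean is $((b-a)(b-t_0))^{-1/2}$. Its average over the points $j\pi/(2r+1)$, $|j|\le r$, is therefore at least this mean. Hence
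$$\gamma(b)+\frac1{b-t_0}\ge\frac{2r+1}{\sqrt{(b-a)(b-t_0)}}\ge2\beta+\frac1{b-t_0},$$
where the last step uses (9).

*Step 2: bounds on the filter.* We show that for $t\in(t_0,b]$,
$$\frac{q(x)}{q(t)}\ge e^{2\beta(x-t)}\quad(t\le x\le b),\qquad\frac{q(x)}{q(t)}\le\frac1{1+2\beta(t-x)}\quad(a\le x\le t).\tag{18}$$
For $x\ge t_0$ both bounds follow from $\gamma\ge2\beta$ on $(t_0,b]$ and $e^{-v}\le1/(1+v)$. This settles the case $t_0=a$.

For $t_0>a$, let $t_1=a+(t_0-a)/\cos^2\vartheta_0$ and substitute $x=a+(t_1-a)\cos^2\vartheta$. The function $\sin((2r+1)\vartheta)/\sin\vartheta$ is a polynomial of degree $r$ in $x$ with the zeros (10), so it is a multiple of $p$. Therefore $(t_1-x)q(x)$ is a positive multiple of $\sin^2((2r+1)\vartheta)$. It attains its maximum over $[a,t_1]$ at $\vartheta=\vartheta_0$, which is the interior point $x=t_0$.

Setting the derivative at $t_0$ to zero gives $1/(t_1-t_0)=\gamma(t_0)\ge2\beta$. So for $a\le x\le t_0$,
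$$\frac{q(x)}{q(t_0)}\le\frac{t_1-t_0}{t_1-x}\le\frac1{1+2\beta(t_0-x)}.$$
Multiply by the bound already proved for $q(t_0)/q(t)$ and use $(1+u)(1+v)\ge1+u+v$. This gives (18).

*Step 3: inequality (11).* The function $\varphi=f^2$ satisfies $\varphi''=2f'^2+2ff''\le2\beta\varphi'$. So $e^{-2\beta x}\varphi'(x)$ is nonincreasing, and integration gives
$$\varphi(x)-\varphi(t)\le\varphi'(t)\,\frac{e^{2\beta(x-t)}-1}{2\beta}\qquad\text{for all }x\in[a,b].$$
For $v\ge0$ we have $e^v-1\le ve^v$ and $e^{-v}-1\le-v/(1+v)$. With $v=2\beta|x-t|$, these and (18) bound the right side by $\varphi'(t)(x-t)q(x)/q(t)$. This is (11) with $c=\varphi'(t)/q(t)$.

*Step 4: inequality (12).* We use $f'\le\beta f$ and (18). For $x\ge t$,
$$f(x)+f(t)\le2f(t)e^{\beta(x-t)}\le2f(t)\,\frac{q(x)}{q(t)}.$$
For $x\le t$, put $v=\beta(t-x)$. The function $(1+v)(1+e^{-v})$ equals $2$ at $v=0$ and is increasing, so
$$f(x)+f(t)\ge f(t)(1+e^{-v})\ge\frac{2f(t)}{1+v}\ge2f(t)\,\frac{q(x)}{q(t)}.$$
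Multiply each inequality by $f(x)-f(t)$, which is nonnegative in the first case and nonpositive in the second. This gives (12) with $c'=2f(t)/q(t)$. ∎

## Appendix C Proof of Theorem 4.5

*The measure.* Let $x(z)=\frac{a+t}2+\frac{t-a}4(z+z^{-1})$. This map sends the unit circle to $[a,t]$ and the point $1/\rho$ to $b$. Let $\omega$ be the image under it of the Poisson measure of the point $1/\rho$. For a nonzero polynomial $D$ of degree at most $m$, the function $z^mD(x(z))$ is a polynomial in $z$. The Poisson–Jensen inequality therefore gives
$$\log|D(b)|\le m\log\rho+\int\log|D|\,d\omega.\tag{19}$$

*The instance.* Let $y_1,\dots,y_{N+1}\in(a,t)$ and $\omega_1,\dots,\omega_{N+1}>0$ be the nodes and weights of Gauss quadrature for $\omega$. This rule is exact on $\mathbb P_{2N+1}$, and its weights sum to $1$. Set
$$A_0=\operatorname{diag}(b,y_1,\dots,y_{N+1})\otimes I_k.$$
For a vector polynomial $u\in\mathbb R[x]^k$, define
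$$\operatorname{ev}(u)=\Big(\sqrt{b-t}\;u(b),\ \sqrt{\omega_1(t-y_1)}\;u(y_1),\ \dots,\ \sqrt{\omega_{N+1}(t-y_{N+1})}\;u(y_{N+1})\Big).$$
Then $A_0\operatorname{ev}(u)=\operatorname{ev}(xu)$. Let $\mathcal Y_0$ be the image of the constant vectors. If $(z_0,\dots,z_{N+1})\perp\mathcal Y_0$, then by Cauchy–Schwarz
$$(b-t)\|z_0\|^2=\Big\|\sum_{j\ge1}\sqrt{\omega_j(t-y_j)}\,z_j\Big\|^2\le\sum_{j\ge1}(t-y_j)\|z_j\|^2.$$
So $A_0-tI\preceq0$ on $\mathcal Y_0^\perp$.

*Reachable spaces.* A block product can be carried out one column at a time, so we may assume that all products have width one. Every reachable space then has the form $\mathcal V=\operatorname{ev}(\mathcal W_N)$, where $\mathcal W_0=\mathbb R^k$ and
$$\mathcal W_j=\mathcal W_{j-1}+\operatorname{span}\{xu_j\},\qquad u_j\in\mathcal W_{j-1}.$$
The elements of $\mathcal W_j$ have degree at most $j$.

Moreover, the determinant of any $k$ elements of $\mathcal W_j$ has degree at most $j$. To see this, expand it by multilinearity. The terms in which $xu_j$ occurs twice vanish. Each remaining term is a determinant of elements of $\mathcal W_{j-1}$, multiplied by $x$ at most once. The claim follows by induction.

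*The angle.* Let $\mathcal U$ be the eigenspace of $A_0$ for $b$, and put $T=\rho^{-N/k-1/2}<1$. We show that every reachable $\mathcal V$ satisfies
$$\|(I-P_{\mathcal V})P_{\mathcal U}\|_2\ge T/\sqrt2.\tag{20}$$
If some nonzero vector of $\mathcal U$ is orthogonal to $\mathcal V$, the left side equals $1$. Otherwise it equals $\sin\vartheta$, where $\vartheta<\pi/2$ is the largest principal angle between $\mathcal U$ and the $k$-dimensional space $P_{\mathcal V}\mathcal U$ (see [3, Chapter VII]).

The latter space is spanned by the images under $\operatorname{ev}$ of the columns of a $k\times k$ polynomial matrix $S(x)$. These columns lie in $\mathcal W_N$, and $S(b)$ is invertible. By exactness of the quadrature,
$$\tan^2\vartheta=\frac1{b-t}\left\|S(b)^{-T}\Big(\int(t-x)\,S(x)^TS(x)\,d\omega\Big)S(b)^{-1}\right\|_2.$$
The polynomial $D(x)=(t-x)^k\det S(x)^2$ has degree at most $2N+k$. Bound the norm from below by the $k$th root of the determinant, and then use concavity of $\log\det$ and (19). This gives
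$$k\log\tan^2\vartheta\ge\int\log|D|\,d\omega-\log|D(b)|\ge-(2N+k)\log\rho.$$
So $\tan\vartheta\ge T$, which implies (20).

*Conclusion.* Apply Lemma 3.2 to the function $\mathbf 1_{\{b\}}$, with $\tau'=T/\sqrt2$, $\tau=T/2$ and the entries of $J$ in $[a,t)$. The resulting input has $\nu_1(\mathcal Y)\le t$. The theorem follows because, for every $f$,
$$\|(I-P_{\mathcal Z})f(A)\|_2\ge|f(b)|\,\|(I-P_{\mathcal Z})\mathbf 1_{\{b\}}(A)\|_2.\qquad∎$$
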